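\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}

\title{Closed dual quadric hypersurfaces which are not quadrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the shape of closed dual quadric hypersurfaces, a class of curved exponential families for which Kumon, Takemura and Takeuchi (2011) removed the second-order loss of estimation by sequential sampling.
Their closed example, the von Mises-Fisher model, is a sphere and has a bounded sample space.
We show that a finite sample space carries no dual quadric, and that a bounded one excludes generic algebraic hypersurfaces of degree greater than two.
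Nevertheless, in every dimension we construct a dual quadric model on a bounded sample space whose shape is an explicit transcendental egg.
When the sample space is unrestricted, the closed dual quadrics turn out to be exactly the real analytic ovaloids.
\end{abstract}

\section{Introduction}

An efficient estimator in a curved exponential family suffers a second-order loss caused by the curvature of the model.
Okamoto, Amari and Takeuchi (1991) showed that a stopping rule acts on the model as a conformal transformation, and that it can remove a part of this loss.
Kumon, Takemura and Takeuchi (2011) introduced the dual quadric hypersurfaces, for which the whole second-order term can be removed, and later treated the corresponding testing problem (Kumon, Takemura and Takeuchi (2014)).
The name comes from the equation
$(\theta^i-\theta_0^i)(\eta_i-\eta_i^0)=\textrm{constant}$,
which such a hypersurface satisfies in the natural parameter $\theta$ and the expectation parameter $\eta$ taken together.

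The two examples of these papers, the von Mises-Fisher and the hyperboloid models, are also quadrics in the ordinary sense, in $\theta$ alone.
Does this have to be so?
For noncompact hypersurfaces it does not, as is shown by independent exponential variables whose rates have a given product.
That example rests on the homogeneity of a Laplace transform, which cannot produce a closed level set.
So we ask whether a \textit{closed} dual quadric must be an ellipsoid, in particular when the observations are bounded as in the von Mises-Fisher model.
This is an overdetermined problem for a positive measure: its Laplace transform and the first two radial derivatives have to be constant on one and the same hypersurface.

The nearest earlier results are geometrical.
Kurose (1994) represented statistical manifolds of constant curvature as centroaffine hypersurfaces, and Uohashi, Ohara and Fujii (2000) realized $1$-conformally flat statistical manifolds locally in dually flat spaces.
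The potential obtained in this way need not be the cumulant function of any distribution.
L\^e (2005) realized compact statistical manifolds by actual distributions, but in high codimension and without the umbilicity needed in sequential estimation.
Ueno (2026) studied the submanifolds of the probability simplex which are umbilic for both dual connections.
A dual quadric also gives a flat shadow boundary on the graph of the cumulant function, and an abundance of such boundaries characterizes ellipsoids (see Zawalski (2026) and the references there).
In our problem a single one is given, and the restrictions come from the positivity of the measure.

Our main result is that the answer is negative even for bounded observations.
In every dimension and for all small $a>0$, the transcendental hypersurface
\begin{align*}
|\theta|^2\int_0^1 2s\,e^{as\theta^1}ds=1
\end{align*}
is a dual quadric in an exponential family with a compact sample space (Theorem 4.2).
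The choice of this equation matters, since generic algebraic perturbations of the sphere cannot occur in such a family, and on a finite sample space nothing occurs at all (Theorem 3.1).
Without restriction on the sample space we obtain a complete answer: the closed dual quadrics are the real analytic ovaloids, with any interior point as the center and any positive constant as the curvature (Theorem 5.2).

Results quoted from the literature are called propositions, and those proved here are called theorems.
Section 2 fixes the notation and translates the definition into a condition on the Laplace transform.
Section 3 gives the obstructions.
Section 4 constructs the model on a bounded sample space, and Section 5 treats unrestricted sample spaces.
Section 6 examines two examples and their meaning for sequential estimation.
Section 7 states what remains open.

\section{Preliminaries}

Let $n=m+1\ge 2$.
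For a measure or a compactly supported distribution $\mu$ on $\R^n$, its \textit{transform} is
$\hat\mu(\theta)=\int e^{\theta\cdot x}\mu(dx)$.
Suppose that $\mu$ is a positive measure which is not concentrated on a hyperplane, and that $L=\hat\mu$ is finite exactly on a nonempty open set $\Theta\subset\R^n$.
With $\psi=\log L$, the densities $\exp\{\theta\cdot x-\psi(\theta)\}$ with respect to $\mu$ form a full regular minimally represented (f.r.m.) exponential family $M_e$.
Its expectation parameter is $\eta_i=\partial_i\psi$, its Fisher metric is $g_{ij}=\partial_i\partial_j\psi$, and by its sample space we mean the support of $\mu$.
Repeated tensor indices are summed.

\begin{definition}[Kumon, Takemura and Takeuchi (2011)]
A connected hypersurface $M\subset\Theta$ is a dual quadric if its unit normal $B^i$ for the Fisher metric satisfies
\begin{align}
\label{def}
B^i=k_0(\theta^i-\theta_0^i),\quad g_{ij}B^j=l_0(\eta_i-\eta_i^0)
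\end{align}
with constant vectors $\theta_0,\eta^0$ and nonzero constants $k_0,l_0$.
\end{definition}

We call $\theta_0$ the center and put $\kappa=1/(k_0l_0)$.
By translating $\mu$ and multiplying it by $e^{\theta_0\cdot x}$ we can arrange that $\theta_0=\eta^0=0$.
In terms of the radial derivative $D=\theta^i\partial_i$, the definition then becomes
\begin{align}
\label{crit}
\textrm{$L$, $DL$ and $D^2L$ are constant on $M$},\quad DL/L=\kappa\ne0.
\end{align}
Indeed, (\ref{def}) says that $\eta$ annihilates the tangent vectors, so that $\psi$ is constant, and it gives
$D\psi=\kappa$ and $D^2\psi-D\psi=g_{ij}\theta^i\theta^j=k_0^{-2}$.
Conversely, differentiating $\psi$ and $\theta\cdot\eta$ along $M$ under (\ref{crit}) shows that both $\eta_i$ and $g_{ij}\theta^j$ annihilate the tangent vectors.
Thus $\theta$ is a normal vector of constant length and $g_{ij}\theta^j$ is a multiple of $\eta_i$.
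Contraction with $\theta^i$ shows that the multiple is constant.

We also rescale $\mu$ so that $L=1$ on $M$, and use these normalizations everywhere except in Theorem 3.2.
By (\ref{crit}), $M$ is real analytic.
We call $M$ \textit{closed} if it is compact without boundary.
An \textit{ovaloid} is the smooth boundary of a convex body with positive definite second fundamental form.
Since the Hessian of $L$ is positive definite, a closed dual quadric is an ovaloid, which bounds $K=\{L\le1\}$.
The support function $\kappa/|\eta|$ of $K$ has a constant sign, so that $\kappa>0$ and the center is an interior point of $K$.

The statistical interest of the notion lies in the following result.

\begin{proposition}[Kumon, Takemura and Takeuchi (2011), Sections 5 and 6]
A dual quadric is totally $e$-umbilic and has constant $m(e)$-curvature $1/\kappa$.
Its induced metric and $\pm1$-connections satisfy
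\begin{align}
\label{gauss}
\nabla^{(1)}d\theta^i=-\kappa^{-1}\theta^i g,\quad
\nabla^{(-1)}d\eta_i=-\kappa^{-1}\eta_i g.
\end{align}
Let $\nu>0$ be a gauge function such that $1/\nu$ solves the second equation, and let $m$ linear combinations of the $\nu\eta_i$ serve as coordinates.
Then, under the assumptions made there on the stopping rule, the second-order term of the covariance of the sequential maximum likelihood estimator can be made to vanish.
\end{proposition}

We shall use four general facts.

\begin{proposition}
\

\noindent
(i) (Ax (1971))
Let $y_1,\dots,y_r$ be analytic functions on a connected open subset of $\R^m$, linearly independent over $\mathbb Q$ modulo constants, with Jacobian matrix of rank $m$.
Then $\C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+m$ over $\C$.

\noindent
(ii) (see van den Dries and Miller (1996))
A subset of $\R^N$ defined by a first-order formula in polynomials and analytic functions restricted to compact polytopes is a finite union of connected $C^1$ submanifolds.

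\noindent
(iii) (H\"ormander (1983), Section 7.3)
The transform of a compactly supported distribution is entire and has polynomial growth on $i\R^n$.
If its quotient by a nonzero polynomial is entire, this quotient is again the transform of a compactly supported distribution.

\noindent
(iv) (Cartan (1957))
A real analytic function on a compact real analytic submanifold of $\R^N$ without boundary extends to a real analytic function on $\R^N$.
\end{proposition}

\section{Rigidity of dual quadric hypersurface}

We begin with the restrictions imposed by the sample space.
Note that $\Theta=\R^n$ whenever the sample space is bounded.

\begin{theorem}
Let $M_e$ be a f.r.m.\ exponential family of dimension $n\ge2$.
\begin{quote}
(i) If the sample space is finite, $M_e$ contains no dual quadric, closed or not.\\
(ii) Suppose that $\Theta=\R^n$ and that a closed dual quadric $M$ lies in the zero set of a nonzero polynomial $P$ whose homogeneous part of highest degree has no repeated factor.
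Then $M$ is an ellipsoid centered at $\theta_0$.
\end{quote}
\end{theorem}

\begin{proof}
We start with (i).
Let $b_1,\dots,b_r$ be a $\Z$-basis of the group generated by the sample space, and consider $y_l=b_l\cdot\theta$ in a chart of a dual quadric.
Since $L$ is strictly convex, no open part of $M$ lies in a hyperplane, so the $y_l$ are linearly independent over $\mathbb Q$ modulo constants.
Their Jacobian matrix has rank $m$ because the $b_l$ span $\R^n$.

The equation $L=1$ is a nontrivial Laurent polynomial relation among the $e^{y_l}$.
Hence the field $\mathbb F$ which they generate has transcendence degree at most $r-1$.
The functions $\eta_i=\partial_iL$ belong to $\mathbb F$ and satisfy $\theta^i\eta_i=\kappa\ne0$.
Adjoining $\theta^1,\dots,\theta^n$ therefore raises the transcendence degree by at most $n-1=m$, in contradiction with Proposition 2.2 (i).

We turn to (ii).
Since $M$ is connected and analytic, we may replace $P$ by a factor which is irreducible over $\C$.
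Near a general point of $M$, the variety $V=\{P=0\}\subset\C^n$ is the complexification of $M$.
The regular part of $V$ is connected and dense, so that $L=1$ and $DL=\kappa$ on the whole of $V$.
Thus $L-1=PA$ with $A$ entire, and $A\,DP=\kappa$ on $V$.
In particular $DP\ne0$ on $V$, and $0\notin V$.
Write $P=1+a_1+\dots+a_d$ with $a_j$ homogeneous of degree $j$.
We have shown that, for every $\theta\in\C^n$, the nonzero roots $s$ of
\begin{align*}
s^dP(\theta/s)=s^d+a_1(\theta)s^{d-1}+\dots+a_d(\theta)
\end{align*}
are simple.

Restrict $\theta$ to a general complex $2$-plane through the origin.
On the corresponding projective line $a_d$ has $d$ simple zeros.
The discriminant in $s$ is a form of degree $d(d-1)$ which can vanish only at these zeros.
Let $w$ be a local parameter at one of them, and let $e$ be the multiplicity of the root $s=0$ there.
By the implicit function theorem the equation is locally $w=cs^e+\cdots$ with $c\ne0$.
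The differences of the $e$ small roots thus have exact order $|w|^{1/e}$, and the discriminant vanishes to order $e-1$.
Summation gives $\sum(e-1)=d(d-1)$, so that $e=d$ at all $d$ zeros.
Each of $a_1,\dots,a_{d-1}$ then has $d$ zeros on the line and vanishes identically on it.
As the plane was general, $P=1+a_d$.

Since $a_d=-1$ on $M$, which surrounds the origin, $d$ is even.
If $d\ge4$, then for $\theta\in M$ the point $e^{2\pi i/d}\theta$ lies in $V$, and
\begin{align*}
1=|L(e^{2\pi i/d}\theta)|\le L(\theta\cos(2\pi/d))<1.
\end{align*}
Hence $d=2$ and $M=\{a_2=-1\}$.
\end{proof}

The von Mises-Fisher models shrink to a point of their ambient family as the concentration tends to zero.
The next theorem shows that only ellipsoids can behave in this way, whatever the sample space and the centers are.
Its proof uses two ideas from projective geometry: the correspondence between consecutive plane curves of contact with cones, known for conics from Blutel (1890), and the triple ratio (cf.\ Fock and Goncharov (2007)).

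\begin{theorem}
Let $C$ be a compact subset of $\Theta$.
The closed dual quadrics contained in $C$ fall into finitely many projective equivalence classes, and all those of sufficiently small diameter are ellipsoids.
\end{theorem}

\begin{proof}
Take a compact convex polytope $C'\subset\Theta$ with $C$ in its interior.
Let $Z$ be the set of triples $(\ell,\theta_0,\kappa)$, with $\ell$ an affine function and $\kappa>0$, such that $\psi>\ell$ on $\partial C'$, $\psi<\ell$ somewhere in $C'$, and
\begin{align*}
(\theta-\theta_0)\cdot\nabla(\psi-\ell)=\kappa\quad
\textrm{on}\ M_\ell=\{\theta\in C'\ |\ \psi=\ell\}.
\end{align*}
Every closed dual quadric in $C$ is such an $M_\ell$.
By Proposition 2.2 (ii), $Z$ is a finite union of connected $C^1$ manifolds.
Along a $C^1$ path in $Z$ consider the equation
\begin{align*}
\dot\theta=\kappa^{-1}\dot\ell(\theta)(\theta-\theta_0).
\end{align*}
The total derivative of $\psi-\ell$ along it vanishes on $M_\ell$ and is $O(|\psi-\ell|)$ nearby.
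Its flow therefore carries the hypersurfaces $M_\ell$ onto one another.
The vector field has the form $b+A\theta+(c\cdot\theta)\theta$, so the flow is projective.
This proves the first assertion.

For $u,v\in M_\ell$ the Kullback-Leibler divergence is
\begin{align*}
J(u,v)=\psi(v)-\psi(u)-\nabla\psi(u)\cdot(v-u)=\nabla(\psi-\ell)(u)\cdot(u-v).
\end{align*}
The last expression is an affine function of $v$ vanishing on the tangent hyperplane at $u$.
A projective map changes it only by a factor $c_1(u)c_2(v)$.
Hence, for distinct $u,v,w$, the ratio
\begin{align}
\label{triple}
\frac{J(u,v)J(v,w)J(w,u)}{J(v,u)J(w,v)J(u,w)}
\end{align}
is projectively invariant.
The supremum of its logarithm over $M_\ell$ thus takes finitely many values.
By Taylor's formula and the uniform continuity of $g$ on $C'$, this supremum tends to zero with the diameter of $M_\ell$.
So on all small $M_\ell$ the ratio is identically one.

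In that case fix $w$ and put $H(u,v)=J(u,v)J(w,u)/J(u,w)$ for $u,v\ne w$.
This function is symmetric and is affine in $v$.
Take an affine basis $v_0,\dots,v_n$ in $M_\ell\setminus\{w\}$, with barycentric coordinates $y_j$.
Then
\begin{align*}
0=H(u,u)=\sum_{i,j}H(v_i,v_j)y_i(u)y_j(u).
\end{align*}
This quadratic equation is nontrivial because $H(v_0,v_1)>0$.
An ovaloid lying in a quadric is an ellipsoid.
\end{proof}

\section{Dual quadric hypersurface on bounded sample space}

The proof of Theorem 3.1 (ii) tells us where to look for a new example: its complexification should nowhere be tangent to a line through the origin.
Put
\begin{align*}
\varphi(z)=\int_0^1 2s\,e^{sz}ds=\frac{2\{1-(1-z)e^z\}}{z^2},
\end{align*}
and for $0\le a<1$ put
\begin{align*}
Q=\sum_{i=1}^n(\theta^i)^2,\quad z=a\theta^1,\quad F=Q\varphi(z),\quad
M_a=\{\theta\in\R^n\ |\ F=1\}.
\end{align*}
Since $z\varphi'=2e^z-2\varphi$, we have
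\begin{align}
\label{DF}
DF=2Qe^z,
\end{align}
which vanishes at no complex point where $F=1$.
On each real ray $F$ increases from $0$ to a limit which is infinite or at least $2/a^2$.
Hence $M_a$ is a closed connected analytic hypersurface, and $M_0$ is the unit sphere.
For $a>0$ no open part of $M_a$ is algebraic.
Otherwise a meridian curve would be algebraic, and so would be $1/\varphi(a\theta^1)-(\theta^1)^2$.

To deal with positivity we need a property of $\varphi$.
Let $\mathcal E$ be the ring of transforms of real compactly supported distributions on $\R$.
It contains $z$, $e^{\pm z}$ and $\varphi$.
We say that $b\in\mathcal E$ has \textit{order} $j$ if $|b(iy)|\le C(1+|y|)^j$ for real $y$.
The function $\sigma(z)=\varphi(-z)/2$ is the transform of a measure of mass $1/2$ on $[-1,0]$, and direct calculation gives
\begin{align}
\label{sigma}
1-\sigma(z)=\tfrac12(1+z)e^{-z}\varphi(z).
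\end{align}
As $|\sigma(iy)|\le1/2$, it follows that
\begin{align}
\label{phi}
1\le|1+iy|\,|\varphi(iy)|\le3,\quad y\in\R.
\end{align}

\begin{theorem}
For any $b\in\mathcal E$ and $\varepsilon>0$ there is $\beta\in\mathcal E$ such that $b+\varphi^3\beta$ is the transform of a positive measure of mass less than $\varepsilon$.
\end{theorem}

\begin{proof}
Put $b_N=b\{1-(1-\sigma^N)^3\}$.
By (\ref{sigma}), $b_N-b\in\varphi^3\mathcal E$.
The function $b$ has some finite order, and $\sigma$ has order $-1$ by (\ref{phi}).
Hence for large $N$
\begin{align*}
|b_N(iy)|\le7|b(iy)|\,|\sigma(iy)|^N\le C2^{-N}(1+|y|)^{-2},
\end{align*}
with $C$ independent of $N$.
By Fourier inversion, and after enlarging $C$, $b_N$ is the transform of a continuous function bounded by $C2^{-N}$ and supported in $[-3N-C,C]$.
Now $\varphi^3$ is the transform of a probability measure on $[0,3]$.
Its convolution with the indicator of $[-3N-C-3,C]$ equals one on $[-3N-C,C]$.
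Adding $C2^{-N}$ times this convolution, we obtain a nonnegative function of integral $O(N2^{-N})$.
\end{proof}

We can now prove the main result.

\begin{theorem}
For every $m\ge1$ and $\kappa>0$ there is $a_0>0$ with the following property.
For $0<a<a_0$, the transcendental hypersurface $M_a$ is a closed dual quadric of curvature $1/\kappa$ in an $(m+1)$-dimensional f.r.m.\ exponential family whose sample space is compact.
\end{theorem}

\begin{proof}
We perturb a radial solution for the sphere $M_0$.
The perturbation creates singularities on the $x_1$-axis, which are made positive in Step 2, and a small continuous error, which is absorbed in Step 4.

\medskip\noindent
\textit{Step 1: the radial solution.}
Take a smooth radial function $p\ge0$ which is positive exactly on a ball $|x|<r$.
Its transform is an entire function of $Q$, and on such functions $D=2Q\,d/dQ$.
Under dilations of $p$, the value of $D\hat p/\hat p$ at $Q=1$ runs over $(0,\infty)$.
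We may therefore assume that, for some constant $\kappa_2$,
\begin{align*}
(\hat p,D\hat p,D^2\hat p)=(1,\kappa,\kappa_2)\quad\textrm{at}\ Q=1.
\end{align*}

Let $\omega$ be a smooth radial probability density supported in $|x|\le r/2$, and put
\begin{align*}
\Omega=\hat\omega,\quad G=(\Omega-1)/Q.
\end{align*}
Then $G$ is the transform of the usual parametrix $U-U*\omega$, where $U$ is the radial fundamental solution of $-\Delta$.
This function is integrable.
It is nonnegative since $U$ is superharmonic, and it vanishes for $|x|>r/2$ by the mean value property.
Moreover $|G(iy)|\le C(1+|y|)^{-2}$ for $y\in\R^n$.

\medskip\noindent
\textit{Step 2: a distribution with positive singular part.}
With an indeterminate $t$, put
\begin{align*}
&\Pi_0(z,t)=1+h_1(\varphi+t)+h_2(\varphi+t)^2,\\
&h_1=\tfrac12\kappa e^{-z},\quad h_2=\tfrac18\{\kappa_2+\kappa(z+2)\}e^{-2z}.
\end{align*}
Substitute $t=-1/Q$.
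The function $v=\varphi-1/Q$ vanishes on $M_a$ and satisfies $Dv=2e^z-2v$, so that
\begin{align*}
D\Pi_0=\kappa+\{4e^zh_2-(z+2)h_1\}v+O(v^2)=\kappa+\tfrac12\kappa_2e^{-z}v+O(v^2).
\end{align*}
Hence
\begin{align}
\label{jet}
(\Pi_0,D\Pi_0,D^2\Pi_0)=(1,\kappa,\kappa_2)\quad\textrm{on}\ M_a.
\end{align}
These values are not changed by adding a multiple of $(F-1)^3$.

Let $\varepsilon>0$.
By Theorem 4.1 we can choose $\beta_0,\dots,\beta_n\in\mathcal E$ one after another so that in
\begin{align*}
\Pi(z,t)=\Pi_0(z,t)+(\varphi+t)^3\sum_{j=0}^n\beta_j(z)t^j=\sum_{j=0}^{n+3}\lambda_j(z)t^j
\end{align*}
the coefficients $\lambda_0,\dots,\lambda_n$ are transforms of positive measures of mass less than $\varepsilon$.
These choices do not involve $a$.

At each stage the coefficient of $t^j$ has order $j$ for every $j$.
This is true for $\Pi_0$.
If it is true before $\beta_j$ is chosen, then $\varphi^3\beta_j$ has order $j$, and $\beta_j$ has order $j+3$ by (\ref{phi}).
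The new contribution to the coefficient of $t^{j+l}$ is a constant multiple of $\varphi^{3-l}\beta_j$, which has order $j+l$.

We now replace $-1/Q$ by the entire function
\begin{align}
\label{ta}
t_a=G-\Omega\varphi(z)(3-3F+F^2)=-\frac1Q+\frac{\Omega}{Q}(1-F)^3,
\end{align}
and write
\begin{align*}
\Pi(z,t_a)=\Lambda_a+\Psi_a,\quad \Lambda_a=\sum_{j=0}^n\lambda_j(z)G^j.
\end{align*}
By (\ref{ta}), $\Pi(z,t_a)$ still has the values (\ref{jet}) on $M_a$.
Both $\Lambda_a$ and $\Psi_a$ are transforms of real distributions supported in a ball independent of $a$, and $\Lambda_a$ is the transform of a positive measure.
The remainder $\Psi_a$ consists of the terms $\lambda_jG^j$ with $j>n$, which are $O((1+|y|)^{j-2j})$ at $\theta=iy$, and of $\Omega$ times a function of polynomial growth.
Since $\Omega(iy)$ decreases rapidly,
\begin{align}
\label{dom}
|\Psi_a(iy)|\le C(1+|y|)^{-n-1}\quad\textrm{uniformly in}\ 0\le a<1.
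\end{align}

\medskip\noindent
\textit{Step 3: comparison with the radial solution.}
At $a=0$ all these transforms are entire functions of $Q$.
Let $q(Q)$ be the Taylor polynomial of degree two of $\Lambda_0/\Omega$ at $Q=1$.
Its coefficients are $O(\varepsilon)$, because $0\le\lambda_j(0)<\varepsilon$ for $j\le n$, while $G$ and $\Omega$ do not depend on $\varepsilon$.
Fix $\varepsilon$ so small that
\begin{align*}
f_0=p-q(\Delta)\omega
\end{align*}
is positive on $|x|<r$.
It vanishes elsewhere.

Both $\Lambda_0+\hat f_0$ and $\Lambda_0+\Psi_0$ agree with $\hat p$ to second order at $Q=1$.
By Proposition 2.2 (iii),
\begin{align*}
\hat f_0-\Psi_0=(Q-1)^3\Gamma,
\end{align*}
where $\Gamma$ is the transform of a real compactly supported distribution.
Define $f_a$ by
\begin{align*}
\hat f_a=\Psi_a+(F-1)^3\Gamma.
\end{align*}
At $\theta=iy$ we have $|F-1|\le1+|y|^2=|Q-1|$.
Therefore $\hat f_a$ also satisfies a bound of the form (\ref{dom}).
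By Fourier inversion and dominated convergence, $f_a$ is continuous and tends to $f_0$ uniformly as $a\to0$.
Choose $R>r+1$ such that all the $f_a$ vanish for $|x|\ge R-1$.

\medskip\noindent
\textit{Step 4: positivity up to the edge of the support.}
Put $\rho=\max\{R^2-|x|^2,0\}$ and $w=\rho^k$.
For $0\le j\le3$ we have, uniformly in $|x|<R$ as $k\to\infty$,
\begin{align*}
\Delta^jw=\rho^{k-2j}\{(2k|x|)^{2j}+O(k^{2j-1})\}.
\end{align*}
Fix an integer $k>6$ so large that, with positive constants $c$ and $C$,
\begin{align}
\label{edge}
c\rho^{k-2j}\le\Delta^jw\le C\rho^{k-2j},\quad
(\Delta-1)^3w\ge c\rho^{k-6}\quad\textrm{for}\ |x|\ge r/2.
\end{align}
Multiplication of a transform by $\varphi(z)$ corresponds to the averaging operator
\begin{align*}
(A_au)(x)=\int_0^1 2s\,u(x-sae_1)\,ds,
\end{align*}
where $e_1$ is the first coordinate vector.
Thus $(F-1)^3\hat w$ is the transform of
\begin{align}
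\label{wa}
w_a=A_a^2(A_a\Delta^3w-3\Delta^2w)+(3A_a\Delta w-w),
\end{align}
and $w_a\to w_0=(\Delta-1)^3w$ uniformly.

Since $\rho$ is $2R$-Lipschitz, $\rho(x-sae_1)\ge\rho(x)/2$ for $0\le s\le\rho(x)/(4Ra)$.
Let $R-1\le|x|<R$, $0<a<r/2$ and $j=0,2$.
Then (\ref{edge}) gives
\begin{align*}
A_a\Delta^{j+1}w\ge c\Big(\frac\rho2\Big)^{k-2j-2}\min\Big\{1,\frac{\rho}{4Ra}\Big\}^2
\ge c'\min\{\rho^{-2},a^{-2}\}\,\Delta^jw,
\end{align*}
with $c'>0$ independent of $a$.
For $|x|\ge R$ the left-hand side is nonnegative and $\Delta^jw=0$.
Hence there is $0<\delta<1/2$ such that
$A_a\Delta^{j+1}w\ge3\Delta^jw\ge0$ for $|x|\ge R-2\delta$ and $a<\delta$.
By (\ref{wa}),
\begin{align}
\label{pos}
w_a\ge0\quad\textrm{for}\ |x|\ge R-\delta,\ a<\delta/2.
\end{align}

By (\ref{edge}) we can fix $\varepsilon'>0$ so small that $f_0+\varepsilon'w_0>0$ on $|x|<R$.
For all small $a$, uniform convergence gives $f_a+\varepsilon'w_a>0$ on $|x|\le R-\delta$.
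Outside this ball $f_a=0$, and (\ref{pos}) applies.
Consequently
\begin{align*}
L=\Lambda_a+\hat f_a+\varepsilon'\hat w_a=\Pi(z,t_a)+(F-1)^3(\Gamma+\varepsilon'\hat w)
\end{align*}
is the transform of a positive measure whose support is compact and contains a ball.
The last expression shows that $(L,DL,D^2L)=(1,\kappa,\kappa_2)$ on $M_a$, which is (\ref{crit}).
\end{proof}

\section{Dual quadric hypersurface on unrestricted sample space}

We now allow $\Theta$ to be a small neighborhood of the body enclosed by the hypersurface.
Let $M=\partial K$ be a real analytic ovaloid with the origin in the interior of $K$.
Since (\ref{crit}) is invariant under linear maps, we may assume that $K\subset(-\pi,\pi)^n$.
Let $\mathcal L$ be the set of transforms of positive measures which are finite near $K$.

Take a simplex with vertices $v_0,\dots,v_n$ containing $K$ in its interior, and let $y=(y_0,\dots,y_n)$ be the barycentric coordinates of $\theta$.
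We use power series in indeterminates $Y=(Y_0,\dots,Y_n)$, and put $S=\sum Y_j$.
The notation $A\ll B$ means that each coefficient of $A$ is bounded in modulus by that of $B$.
Let $\mathcal P$ be the set of series $A$ with nonnegative coefficients such that $A\ll H(S)$ for a one-variable series $H$ with radius of convergence greater than one.

The following representation is in the spirit of the simulation of analytic functions by coin tossing in Nacu and Peres (2005).

\begin{theorem}
A positive real analytic function $f$ on $M$ can be written as $f=I+A(y)$, where $I$ is the transform of a finite positive measure whose support is a sphere, and $A\in\mathcal P$ has a majorant $H(S)$ with $H'(s)\le1/(2n+2)$ for some $s>1$.
It can also be written as $f=\tilde A(y)$ with $\tilde A\in\mathcal P$.
\end{theorem}

\begin{proof}
We first approximate $f$ in a complex neighborhood.
Fix $0<c<\min f$.
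With the outer Euclidean unit normal $\mathbf n$, the Gauss curvature $\gamma$ and the surface measure $d\xi$, put
\begin{align*}
I_R(\theta)=\Big(\frac R{2\pi}\Big)^{m/2}
\int_M e^{-R\,\mathbf n(\xi)\cdot(\xi-\theta)}\gamma(\xi)^{1/2}(f(\xi)-c)\,d\xi.
\end{align*}
This is the transform of a positive measure with support $|x|=R$.
By Laplace's method $I_R\to f-c$ on $M$ as $R\to\infty$.

Take an analytic chart centered at a point of $M$, and let $u,v$ be the coordinates of $\theta,\xi$.
The phase $\mathbf n(\xi)\cdot(\xi-\theta)$ has the form $(v-u)^{\mathrm t}W(u,v)(v-u)$, where $W$ is holomorphic and $\textrm{Re}\,W$ is positive definite near $(0,0)$.
For small complex $u$, move the contour to $v+i\chi(v)\,\textrm{Im}\,u$, where $\chi$ is a smooth cutoff with small support which equals one near $0$.
Where $\chi=1$, the real part of the phase is at least a positive constant times $|v-\textrm{Re}\,u|^2$.
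On the rest of the contour it is bounded below by a positive constant, by strict convexity at $u=0$ and by continuity for small $u$.
So the $I_R$, $R\ge1$, are uniformly bounded near $M$ in its complexification.
By Vitali's theorem, $h_R=f-c-I_R$ tends to zero uniformly on a fixed complex neighborhood $U$ of $M$.

We next expand the remainder.
Regard $M$ as a submanifold of the torus $\R^n/2\pi\Z^n\subset\R^{2n}$.
By Proposition 2.2 (iv), every bounded holomorphic function $h$ on $U$ agrees on $M$ with a series $\sum_{k\in\Z^n}c_ke^{ik\cdot\theta}$ such that $\sum|c_k|e^{|k|/j}\le j$ for some integer $j$.
For fixed $j$ these $h$ form a convex symmetric set, which is closed in the supremum norm by a diagonal argument.
By Baire's theorem one of these sets contains a ball about zero.
Hence there are $\delta,C>0$, independent of $R$, and representations
\begin{align*}
h_R=\sum c_ke^{ik\cdot\theta}\ \ \textrm{on}\ M,\quad
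\sum|c_k|e^{\delta|k|}\le C\sup_U|h_R|.
\end{align*}
For $b>0$ put $b'=(b^2+\max|v_j|^2)^{1/2}$ and
\begin{align*}
E_k(Y)=\exp\Big\{\sum_j(b|k|+ik\cdot v_j)Y_j-b|k|\Big\}\ll e^{|k|(b'S-b)}.
\end{align*}
Then $E_k(y)=e^{ik\cdot\theta}$.
Choose $b$ large and then $s>1$ so that $b's-b\le\delta/2$.
The series $H_0(S)=\sum|c_k|e^{|k|(b'S-b)}$ satisfies $H_0(s)+H_0'(s)\to0$ as $R\to\infty$.
For large $R$ the first assertion therefore holds with
\begin{align*}
I=I_R,\quad A=\textrm{Re}\sum c_kE_k+H_0(S)+c-H_0(1),\quad H=2H_0+c,
\end{align*}
where the real part is taken coefficientwise.

Finally, let $|x|=R$ and $b''=R\max|v_j|$.
Then $e^{\theta\cdot x}$ is the value at $y$ of the series $\exp\{\sum_j(b''+v_j\cdot x)Y_j-b''\}$, which has nonnegative coefficients and the majorant $e^{2b''S}$.
Integration in $x$ gives the second assertion.
\end{proof}

This leads to the classification of the possible shapes.

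\begin{theorem}
Let $M$ be a closed connected hypersurface in $\R^n$, $\theta_0\in\R^n$ and $\kappa\ne0$.
The following are equivalent.
\begin{quote}
(i) In some f.r.m.\ exponential family, $M$ is a dual quadric with center $\theta_0$ and curvature $1/\kappa$.\\
(ii) $M$ is a real analytic ovaloid surrounding $\theta_0$, and $\kappa>0$.
\end{quote}
\end{theorem}

\begin{proof}
The implication (i) $\Rightarrow$ (ii) was shown in Section 2.
Assume (ii) with $\theta_0=0$.

\medskip\noindent
\textit{Step 1: the barycentric coordinates as transforms.}
By Theorem 5.1, $y_j=I_j+A_j(y)$ on $M$, and we may take a common $s>1$.
On $\{Y\ge0,\ S\le s\}$ the map $A=(A_j)$ is increasing and is $1/2$-Lipschitz for the maximum norm.
The iteration
\begin{align*}
Y^{(0)}=0,\quad Y^{(l+1)}=I+A(Y^{(l)})
\end{align*}
gives the transforms of increasing sequences of positive measures, products being read as convolutions.
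Put $\varepsilon=(s-1)/(n+1)$.
Let $\xi\in M$, and let $\theta$ be so near $\xi$ that $I_j(\theta)\le I_j(\xi)+\varepsilon/2$ for all $j$.
By induction, $Y_j^{(l)}(\theta)\le y_j(\xi)+\varepsilon$ for all $l$.
The limits $Y_j(\theta)$ are thus finite near $M$, and by convexity they belong to $\mathcal L$.
By the contraction property, $Y_j=y_j$ on $M$.

From now on we substitute these functions for the indeterminates.
Then $S=1$ on $M$.
The support of the measure of $S$ contains a sphere, so $S$ is strictly convex.
Hence $S\le1$ on $K$, and $DS\ge1-S(0)>0$ on $M$.
In particular every element of $\mathcal P$ gives an element of $\mathcal L$.

\medskip\noindent
\textit{Step 2: adjustment of the radial derivatives.}
Let $f>0$ be analytic on $M$, and write $f=\tilde A(y)$ with $\tilde A\in\mathcal P$ and majorant $H(S)$.
Put $H_1=(1+S)H$, and let $H_2$ be its Taylor polynomial of degree two at $S=1$.
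For $j=1,2$ define
\begin{align*}
W_j[f]=\tilde Aq_j+\frac{H_1-H_2}{N-1},\quad
q_1=\frac{S^N-1}N,\quad q_2=\frac{S^N-NS+N-1}{N(N-1)}.
\end{align*}
The negative terms of $\tilde Aq_j$ are majorized by $H_1/(N-1)$.
With $W_0=1+S+S^2$, we can therefore fix $N$ so large that $W_j[f]+W_0/3\in\mathcal P$.
Since $H_1-H_2=O((S-1)^3)$, on $M$ we have
\begin{align*}
D^lW_j[f]=0\ \ (0\le l<j),\quad D^jW_j[f]=f\,(DS)^j.
\end{align*}
Choose successively
\begin{align*}
&c_1>\max_M DW_0, && W_1=W_1[(c_1-DW_0)/DS],\\
&c_2>\max_M D^2(W_0+W_1), && W_2=W_2[\{c_2-D^2(W_0+W_1)\}/(DS)^2].
\end{align*}
Then $L_1=(W_0+W_1+W_2)/3$ belongs to $\mathcal L$, its measure dominates that of $S/9$, and
$(L_1,DL_1,D^2L_1)=(1,c_1/3,c_2/3)$ on $M$.

\medskip\noindent
\textit{Step 3: regularity and the value of the curvature.}
Let $K'$ be a compact convex neighborhood of $K$ near which $L_1$ is finite.
Take $b$ so large that $1+1/b<\min_{\partial K'}L_1$ and $\alpha=3\kappa/(bc_1)<1$.
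Put
\begin{align*}
L=1-\alpha+\alpha\sum_{l=0}^\infty\frac{b^lL_1^l}{(1+b)^{l+1}}
=1-\alpha+\frac\alpha{1-b(L_1-1)}.
\end{align*}
This is the transform of a positive measure not concentrated on a hyperplane.
It is finite exactly on $\{L_1<1+1/b\}$, which lies in the interior of $K'$ and is open.
Being a function of $L_1$, it satisfies (\ref{crit}), with $L=1$ and $DL=\kappa$ on $M$.
\end{proof}

Theorem 5.2 also gives a converse to the curvature statement of Proposition 2.1.
Consider a closed simply connected real analytic statistical manifold of dimension $m\ge2$ and constant curvature $1/\kappa>0$.
The first equation of (\ref{gauss}) is integrable on it and defines an analytic centroaffine immersion (cf.\ Kurose (1994)).
By Hadamard's theorem this is an embedding onto an ovaloid, which surrounds the origin.
Since that equation determines $g$ and $\nabla^{(1)}$ from the immersion and $\kappa$, every such manifold is isomorphic to a dual quadric model.

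\section{Examples}

\subsection{Egg model}

We call the model of Theorem 4.2 the egg model.
Its equation is
\begin{align*}
|\theta|^2=\frac1{\varphi(z)}=1-\frac23z+\frac7{36}z^2-\frac4{135}z^3+\cdots,\quad z=a\theta^1,
\end{align*}
so that it departs from an ellipsoid at order $a^3$.
Its geometry does not depend on the choices made in the construction.
Indeed $\eta=\kappa\nabla F/DF$ on $M_a$, and (\ref{DF}) gives
\begin{align*}
\eta=\kappa e^{-z}\Big\{\varphi(z)^2\theta+\frac a2\varphi'(z)e_1\Big\},\quad
J(\theta,\theta')=\eta(\theta)\cdot(\theta-\theta').
\end{align*}
On the half $\theta^n>0$, a gauge function and coordinates as in Proposition 2.1 are
\begin{align*}
\nu=\frac1{\eta_n}=\frac{e^z}{\kappa\varphi(z)^2\theta^n},\quad
\bar u=\Big(\frac{\eta_1}{\eta_n},\dots,\frac{\eta_m}{\eta_n}\Big).
\end{align*}

This model cannot be obtained from the von Mises-Fisher model by reparametrization or by stopping.
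By Wald's identity, a stopping rule with finite mean $\nu$ multiplies $J(u,v)$ by $\nu(u)$, and so preserves the ratio (\ref{triple}).
This ratio is identically one in the von Mises-Fisher model, whose divergence is symmetric.
It is not identically one on $M_a$, since the proof of Theorem 3.2 would then make $M_a$ a quadric.

The singular part which appeared in the construction cannot be avoided.
Suppose that $\Theta=\R^n$ and $L=1$ on $M_a$, and put $\chi(s)=1/\varphi(as)-s^2$.
The function
\begin{align*}
L(s,\sqrt{\chi(s)},0,\dots,0)+L(s,-\sqrt{\chi(s)},0,\dots,0)
\end{align*}
is holomorphic outside the poles of $\chi$ and equals $2$ near $s=0$, hence everywhere.
Now $\varphi$ has a complex zero, since it is of exponential type and is not an exponential.
Near the corresponding pole, $\chi$ takes all large negative values.
If $\mu$ had a Lebesgue density, the above sum would tend to zero along these points by the Riemann-Lebesgue lemma.

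\subsection{Quartic model}

The hypersurface
\begin{align*}
\sum_{i=1}^n\{(\theta^i)^2+\varepsilon(\theta^i)^4\}=1,\quad\varepsilon>0,
\end{align*}
is a real analytic ovaloid.
By Theorem 5.2 it is a dual quadric in some exponential family, and Proposition 2.1 applies to it.
Its quartic part has no repeated factor.
By Theorem 3.1 (ii), every such family therefore has $\Theta\ne\R^n$, and in particular an unbounded sample space, however small $\varepsilon$ is.
The same two conclusions hold for a round sphere when $\theta_0$ is an interior point other than its Euclidean center.

\section{Discussion}

The shape of a closed dual quadric is governed by the sample space.
There is none on a finite sample space, and every real analytic ovaloid occurs on an unrestricted one.
In between, boundedness excludes generic algebraic shapes but admits the egg model.
Thus the removal of second-order loss in a compact model with bounded observations requires neither a quadric shape nor a symmetric divergence.

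We have not classified all closed dual quadrics on bounded sample spaces.
Theorem 3.1 (ii) does not cover polynomials whose leading form has a repeated factor, and Theorem 4.2 does not determine the largest admissible $a$.
The singular part of the egg model suggests two further questions.
Must a closed dual quadric be an ellipsoid if the observations have a compactly supported Lebesgue density?
Must it be one if they lie on a sphere, as directional data do?

\end{document}
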